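# A Short Proof of the Sample Bound for Full Surplus Extraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Fu, Haghpanah, Hartline, and Kleinberg (2021) determine how many samples a seller needs in order to extract the full surplus from correlated buyers. If there are $m$ candidate distributions and they span a space of dimension $d$, the answer in the worst case is $m-d+1$. We give a short, self-contained proof of both directions. For sufficiency, we weight the Crémer-McLean payments of each candidate by an unbiased estimate of whether that candidate is the true one. For necessity, we exhibit distributions on which full extraction yields an unbiased estimate of the reciprocal of a correlation parameter. The bound then follows by counting the roots of one polynomial.

## 1 Introduction

Fu et al. (2021) extend the surplus extraction theorem of Crémer and McLean (1988) to a seller who is unsure of the distribution of values. The seller has a list of $m$ candidates, spanning a linear space of dimension $d$, and may let the outcome depend on $k$ independent draws from the true one. Their main theorem says that full extraction is guaranteed exactly when $k\ge m-d+1$. This paper gives a simpler proof of that theorem, with no change to its hypotheses or conclusion.

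The main simplification is in the lower bound. The original proof certifies that a linear system for the payments has no solution. It writes the system in block form, shows by row and column operations that a modified Vandermonde matrix is invertible, and then solves for a dual vector and verifies its properties. We replace all of these steps by one subtraction. In our instance, two buyers are perfectly correlated with probability $t$ and independent otherwise. Subtracting the participation constraints of two types gives

$$t\,Q(t)=1,$$

where $Q$ is a polynomial of degree at most $k$. This equation has at most $k+1$ solutions, and the instance requires it to have $m-d+2$.

For the upper bound, we keep the central idea of the original proof and apply it directly to the samples. A product of $m-d+1$ functions, each of a different sample, can be made to have mean one under a chosen candidate and mean zero under all others. These products give a formula for the payments. There is no need to expand tensor powers in a basis, to pass to the Veronese map, or to find the rank of the joint conditional probability matrix.

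The proof rests on two elementary facts: a linear system with independent rows is solvable, and a nonzero polynomial has no more roots than its degree. No result from the literature is assumed, including the theorem of Crémer and McLean.

### 1.1 Related Works

The closest work is Fu et al. (2021), and several of our ingredients are theirs.[^1] In the upper bound, these are the second price auction with sample-dependent side payments and the product of $m-d+1$ linear forms that ends the proof of their Lemma 6. In the lower bound, they place $m-d+2$ distributions on a line, add $d-2$ more to raise the dimension, and let one buyer always have the highest value, so that this buyer's payment cannot depend on its bid. We follow that plan. Our contribution is the contradiction drawn from it, which replaces their Lemmas 7 and 15. We also add distributions of full support where they add point masses, so every conditional distribution in our instance is defined.

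The conference version (Fu et al., 2014, Proposition 3) states a weaker lower bound, namely that certain vectors of conditional probabilities can be linearly dependent when $k\le m-d$. Dependence alone does not exclude full extraction. We prove the stronger statement, which rules out every mechanism.

Independence of tensor powers also arises in the study of mixture models. Vandermeulen and Saitenmacher (2022, Lemma 5.2) prove it, under a different rank hypothesis, by pairing the powers with products of dual vectors. Our Lemma 1 is a probabilistic form of the same device.

The statistical ideas are classical. The link between unbiased estimation and polynomials in the underlying distribution appears in Halmos (1946). Our root count adapts the textbook argument that the reciprocal of a binomial parameter has no unbiased estimator (see Lehmann and Casella, 1998, Chapter 2).

[^1]: Statement numbers and descriptions of proofs refer to the full manuscript of that paper, in which the main result is Theorem 2. The typeset journal version may differ.

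## 2 The Setting

One item is offered to $n$ buyers. Buyer $i$ has a private value $v_i$ in a finite set $V_i\subset\mathbb R^+$. Write $V=\prod_i V_i$, and write $v_{-i}\in V_{-i}$ for the values of the other buyers.

A *$k$-sample set* is a set $\mathcal F=\{D^1,\dots,D^m\}$ of distinct distributions on $V$, together with a number of samples $k\ge 0$. When the true distribution is $D$, the value profile $v$ and the samples $s=(s^1,\dots,s^k)\in V^k$ are $k+1$ independent draws from $D$. We denote the resulting expectation by $\mathbb E_D$. The *size* of $\mathcal F$ is $m$, and its *span* is the dimension $d$ of the subspace of $\mathbb R^V$ that it generates.

A *mechanism* assigns to bids $v$ and samples $s$ winning probabilities $x_i(v,s)\ge0$, with $\sum_i x_i(v,s)\le1$, and payments $p_i(v,s)\in\mathbb R$.

**Definition 1.** A mechanism *extracts the full surplus* on $\mathcal F$ if it has the following three properties.

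1. Dominant strategy incentive compatibility (DSIC): for all $i$, $v$, $v_i'$, and $s$,
$$v_ix_i(v,s)-p_i(v,s)\ \ge\ v_ix_i(v_i',v_{-i},s)-p_i(v_i',v_{-i},s).$$
2. Interim individual rationality (IIR): for all $i$, $v_i$, and $D\in\mathcal F$,
$$\mathbb E_D[\,v_ix_i(v,s)-p_i(v,s)\mid v_i\,]\ \ge\ 0.$$
3. For all $D\in\mathcal F$, we have $\mathbb E_D[\sum_i p_i(v,s)]=\mathbb E_D[\max_i v_i]$.

**Definition 2.** The set $\mathcal F$ is a *Crémer-McLean set* if, for every $D\in\mathcal F$ and every buyer $i$, the conditional distributions $D(\cdot\mid v_i)$ on $V_{-i}$, for $v_i\in V_i$, are linearly independent.[^2]

A matrix with independent rows defines a surjective map. We use this in the following form.

**Fact 1.** Given linearly independent distributions on a finite set, and a target number for each, there is a real function on the set whose mean under each distribution is its target.

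[^2]: One may allow values of probability zero and impose Definition 2 and IIR only at the remaining values. The proofs below hold unchanged under that convention.

## 3 Sample Requirement of Surplus Extraction

This section proves the following theorem.

**Theorem 1** (Fu et al., 2021). *Let $2\le d\le m$. Every Crémer-McLean $k$-sample set of size $m$ and span $d$ admits a mechanism that extracts the full surplus if and only if $k\ge m-d+1$.*

Sufficiency is Proposition 1 in Section 3.1, and necessity is Proposition 2 in Section 3.2.

### 3.1 The Upper Bound

**Proposition 1.** *Let $\mathcal F$ be a Crémer-McLean $k$-sample set of size $m$ and span $d$, with $k\ge m-d+1$. Then a second price auction with side payments extracts the full surplus on $\mathcal F$.*

A seller who knew the true distribution would charge its Crémer-McLean side payments. Since only expected side payments matter, an unbiased estimate can stand in for that knowledge.

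**Lemma 1.** *If $k\ge m-d+1$, then for each $j$ there is a function $T^j:V^k\to\mathbb R$ such that $\mathbb E_{D^j}[T^j(s)]=1$ and $\mathbb E_{D^\ell}[T^j(s)]=0$ for all $\ell\ne j$.*

*Proof.* Extend $D^j$ to a basis consisting of $d$ members of $\mathcal F$. Divide $\mathcal F\setminus\{D^j\}$ into $m-d+1$ groups: the other $d-1$ members of the basis form one group, and each distribution outside the basis forms a group by itself. Each group together with $D^j$ is linearly independent. For the singleton groups, this holds because distinct probability vectors are never proportional.

By Fact 1, there is a function $f_r:V\to\mathbb R$ with mean one under $D^j$ and mean zero under every member of the $r$th group. Set

$$T^j(s)=\prod_{r=1}^{m-d+1}f_r(s^r).$$

The samples are independent, so the mean of this product is the product of the means. Under $D^j$ all of these means are one, and under any other $D^\ell$ at least one is zero. ∎

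*Proof of Proposition 1.* Run the second price auction with a fixed tie-breaking rule, and let $u_i(v)$ be buyer $i$'s utility in it. By Definition 2 and Fact 1, for each $i$ and $j$ there is a function $q_i^j:V_{-i}\to\mathbb R$ with

$$\mathbb E_{D^j}[\,q_i^j(v_{-i})\mid v_i\,]=\mathbb E_{D^j}[\,u_i(v)\mid v_i\,]\qquad\text{for all }v_i.$$

Charge buyer $i$ the additional amount

$$q_i(v_{-i},s)=\sum_{j=1}^m T^j(s)\,q_i^j(v_{-i}).$$

This amount does not depend on $i$'s bid, so the mechanism remains DSIC. Under any $D^\ell$ the samples are independent of $v$, and hence

$$\mathbb E_{D^\ell}[\,q_i\mid v_i\,]=\sum_{j=1}^m\mathbb E_{D^\ell}[T^j]\;\mathbb E_{D^\ell}[\,q_i^j\mid v_i\,]=\mathbb E_{D^\ell}[\,q_i^\ell\mid v_i\,]=\mathbb E_{D^\ell}[\,u_i\mid v_i\,].$$

Every type of every buyer therefore has interim utility zero. So IIR holds, and the expected revenue equals the expected value of the winner, which is $\mathbb E_{D^\ell}[\max_i v_i]$. ∎

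### 3.2 The Lower Bound

**Proposition 2.** *Let $2\le d\le m$. There is a Crémer-McLean set of size $m$ and span $d$ on which full surplus extraction with $k$ samples requires $k\ge m-d+1$.*

We use the following set.

**Example 1.** There are two buyers, with $V_1=\{d+1,\dots,2d\}$ and $V_2=\{1,\dots,d\}$. View a distribution as a $d\times d$ matrix whose entry $(a,b)$ is the probability of $v=(d+a,b)$. Let $U$ be uniform on all entries, let $C$ be uniform on the diagonal, and let $P_a$ be the point mass on entry $(a,a)$. The set $\mathcal F$ consists of

$$D_t=(1-t)\,U+t\,C\qquad\text{for } m-d+2 \text{ distinct values of } t\in(0,1),$$

together with $(U+C+P_a)/3$ for $a=1,\dots,d-2$.

The last $d-2$ distributions serve only to raise the span from $2$ to $d$. The routine check of the next lemma is in Appendix A.

**Lemma 2.** *The set in Example 1 is a Crémer-McLean set of size $m$ and span $d$.*

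*Proof of Proposition 2.* Suppose that $(x,p)$ extracts the full surplus on this set with $k$ samples, and let $D_t\in\mathcal F$. Buyer 1 always has the strictly higher value, so the revenue condition and IIR give

$$\mathbb E_{D_t}[v_1]=\mathbb E_{D_t}[p_1+p_2]\ \le\ \mathbb E_{D_t}[v_1x_1+v_2x_2]\ \le\ \mathbb E_{D_t}[v_1].$$

Both inequalities must be tight, and every pair $(v,s)$ has positive probability. Tightness of the first means that every IIR constraint for $D_t$ binds. Tightness of the second means that $x_1(v,s)=1$ for all $(v,s)$. Since buyer 1 wins with any bid, DSIC forces its payment to be the same for all its bids. Write this payment as $p_1(v_2,s)$.

Given $v_1=d+a$, the value $v_2$ is set to $a$ with probability $t$ and is drawn uniformly otherwise. The samples are independent of $v$, so the binding IIR constraint of type $d+a$ reads

$$d+a=t\,\mathbb E_{D_t}[p_1(a,s)]+\frac{1-t}{d}\sum_{b=1}^d\mathbb E_{D_t}[p_1(b,s)].$$

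Subtracting the equation for $a=1$ from the equation for $a=2$ leaves

$$1=t\,Q(t),\qquad\text{where}\quad Q(t)=\sum_{s\in V^k}\big(p_1(2,s)-p_1(1,s)\big)\prod_{r=1}^kD_t(s^r).$$

Each $D_t(s^r)$ is affine in $t$, and the same payment rule is used for every $t$. Thus $tQ(t)-1$ is a polynomial of degree at most $k+1$. It is nonzero because its constant term is $-1$, and it vanishes at all $m-d+2$ chosen values of $t$. Hence $m-d+2\le k+1$. ∎

The same proof covers any number $n\ge2$ of buyers: add buyers whose only possible value is $1$. Each has a single conditional distribution, so Definition 2 still holds, and buyer 1 still has the strictly highest value.

## 4 Discussion

Both bounds reflect the fact that the mean of a function of $k$ samples is a polynomial of degree at most $k$ in the distribution. In the upper bound, degree $m-d+1$ is enough to single out each candidate. In the lower bound, the beliefs of two types differ by an amount proportional to $t$, while their expected payments must differ by one. The expected stakes of the side bet must therefore equal $1/t$, and a polynomial of degree at most $k$ can match $1/t$ at no more than $k+1$ points.

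The proof also shows why the seller need not identify the true distribution. The weights $T^j$ are only required to have the right means. They may be negative or very large, and the closeness of the candidates affects their size but not the number of samples used in Lemma 1.

## A Proof of Lemma 2

Each member of $\mathcal F$ is a positive multiple of the positive semidefinite matrix $U$ plus a diagonal matrix with positive diagonal. It is therefore positive definite, so its rows are independent and so are its columns. The conditional distributions of buyers 1 and 2 are these rows and columns, rescaled. This verifies Definition 2.

The $d$ matrices $U,C,P_1,\dots,P_{d-2}$ are linearly independent. Indeed, if $\alpha U+\beta C+\sum_a\gamma_aP_a=0$, then entry $(1,2)$ gives $\alpha=0$, entry $(d,d)$ then gives $\beta=0$, and entry $(a,a)$ gives $\gamma_a=0$. The listed members of $\mathcal F$ are different combinations of these matrices, so there are $(m-d+2)+(d-2)=m$ of them.

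Finally, $\mathcal F$ contains at least two distributions $D_t$. These generate $U$ and $C$, and the remaining members then generate each $P_a$. The span is therefore $d$. ∎
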